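# Exponentially Slow E Steps in Adiabatic Persistent Contrastive Divergence Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Adiabatic Persistent Contrastive Divergence (APCD), due to Jang, Choi, Yi and Shin, learns graphical models with latent variables by running persistent Markov chains in both E and M steps. Its convergence guarantee is asymptotic. We show that the guarantee cannot be improved to any subexponential bound, even when the free Gibbs sampler mixes in $O(n\log n)$ updates, the data come from the model, and the hidden units are chosen at random. We construct pairwise binary models with bounded degrees and weights on which APCD stays far from every stationary point for $e^{\Omega(n)}$ iterations, whether its E chains start at random or from exact posterior samples. With an exact E step, a constant number of iterations suffices. The cause is of independent interest: clamping a random fraction of the units to an equilibrium sample can shatter an optimally mixing model. With a hidden fraction $q$, this happens at degree $O(1/q)$, which is optimal up to a constant factor.

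## 1 Introduction

Maximum likelihood learning of a graphical model (GM) with latent variables involves two distributions. The expectation (E) step needs the posterior of the hidden units given a data point, and the maximization (M) step needs the free model. A common practice is to use a mean-field approximation for the first and a persistent Markov chain (MC) for the second [2, 3].

Jang et al. [1] proposed APCD, which uses persistent MCs for both. They showed that, with separated time-scales and bounded iterates, it approaches the stationary points of the true likelihood, however few MC cycles are run per iteration. They also observed that the E chains can mix slowly in practice. Some mixing assumption is clearly needed for a quantitative guarantee. The natural one concerns the free model, since the E chain is the same sampler with fewer units to update. The most favorable setting for it is that of the synthetic experiments in [1], where the hidden units are random and the data come from the model.

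In this paper, we prove that even optimal mixing of the free model gives no subexponential guarantee in this setting. Theorem 1 constructs a bounded-degree model whose Gibbs sampler mixes in $O(n\log n)$ updates, but whose typical posterior splits into exponentially many well-separated clusters. Theorem 2 turns this into a lower bound for learning. The second result does not follow from the first: the parameter changes adaptively, and a slowly mixing chain may still give correct statistics.

Earlier analyses of stochastic EM and persistent chains include [4, 5, 6]. Finite-time bounds for such recursions, as in [7], depend on the ergodicity constants of the chains involved. Our results show that the constant of the E chain cannot be replaced by that of the M chain.

Random clamping, or *pinning*, has also been studied in physics and in sampling theory. Cammarota and Biroli [8] predicted that it induces a glass transition. Ghio et al. [9] computed phase diagrams of pinned spin glasses, and found regimes where pinning is predicted to be hard and unpinned MC is predicted to be efficient. Leading methods for proving optimal mixing work by controlling pinned distributions [13, 14]. The closest rigorous result is that of Placke et al. [12], who prove shattering for multi-spin Hamiltonians of low-density parity-check codes [10]. We borrow their mechanism, that expansion creates energy barriers, and the bit-flipping argument of Sipser and Spielman [11]. The models of [12] are shattered before any pinning. To our knowledge, Theorem 1 is the first proof that random pinning can take a bounded-degree Ising model from optimal mixing to shattering.

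## 2 Preliminaries

### 2.1 Graphical model

**Pairwise binary model.** We consider distributions on $\{0,1\}^V$ whose logarithm is a quadratic polynomial. A family of such models is *bounded* if its degrees and coefficients are bounded independently of $|V|$. We write $\sigma(s)=1/(1+e^{-s})$.

**Hidden units.** A hidden set $H\subseteq V$ is *$q$-random* if it contains each unit independently with probability $q$. A configuration is written $z=(v,h)$, with visible part $v$ and hidden part $h$. We call $z$ a *completion* of $v$.

**Gibbs sampler.** An *update* resamples a uniformly chosen unit from its conditional distribution. The clamped sampler chooses among hidden units only. A *cycle* is $|V|$ updates.

### 2.2 Expectation maximization

**Marginal likelihood.** Let $p_\theta(z)=\exp\{\langle\theta,\phi(z)\rangle+\phi_0(z)-A(\theta)\}$, where $\phi_0$ collects the known interactions and $\theta$ lies in a box $\Theta$. For data $v^1,\dots,v^N$, the log-likelihood is
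$$l(\theta)=B(\theta)-A(\theta),\qquad B(\theta)=\frac1N\sum_{j=1}^N\log\sum_h e^{\langle\theta,\phi(v^j,h)\rangle+\phi_0(v^j,h)}.$$
Both $A$ and $B$ are convex. A point $\theta\in\Theta$ is *stationary* if $\langle\nabla l(\theta),\theta'-\theta\rangle\le0$ for all $\theta'\in\Theta$.

**APCD.** The algorithm keeps $M$ clamped chains per data point (E chains) and $M$ free chains (M chains). At iteration $t$, every chain runs $\ell$ cycles at parameter $\theta_t$. Let $\Phi^E_{t+1}$ and $\Phi^M_{t+1}$ be the resulting averages of $\phi$ over the E chains and the M chains. Then
$$\hat\mu_{t+1}=(1-a_t)\hat\mu_t+a_t\Phi^E_{t+1},\qquad \theta_{t+1}=\Pi_\Theta\big(\theta_t+b_t(\hat\mu_{t+1}-\Phi^M_{t+1})\big).\tag{1}$$
The step sizes $a_t\in(0,1]$ and $b_t>0$ are deterministic. The projection $\Pi_\Theta$ is the device suggested in [1] for enforcing bounded iterates. An *exact E step* instead sets $\hat\mu_{t+1}=\nabla B(\theta_t)$.

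**Initialization.** We take $\theta_0=0$ and $\hat\mu_0=\Phi^E_0$, and draw the M chains from $p_0$. Call a visible unit *idle* if it interacts with no other unit under $p_0$. The initial states of the E chains may be any randomized function of the data on the non-idle units. This covers constant states, uniformly random states, samples from a mean-field approximation of $p_0(h\mid v)$, and exact samples from $p_0(h\mid v)$.

## 3 Lower bounds for adiabatic persistent contrastive divergence

We first describe the model and then state the results.

### 3.1 Model description

The model depends on constants $k,r,\lambda,\beta$, fixed in Appendix A. Throughout, $n$ is a large multiple of $k$.

**Blocks.** For each $i\in[n]$ there is a unit $x_i$ with two leaves $y_i,y_i'$.

**Checks.** Take eight partitions of $[n]$ into sets of size $k$, with the expansion property of Lemma A.3. Their $8n/k$ parts are the *checks*. Put $L=\lfloor\log_2k\rfloor+1$ and $J=4k^2$. Each check $\alpha$ has a *gadget* consisting of $L$ paths $u_{\alpha,d,0},\dots,u_{\alpha,d,r}$, $0\le d<L$, called *tails*. Define
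$$S_\alpha=\sum_{i\in\alpha}x_i,\qquad R_\alpha=\sum_{d<L}2^du_{\alpha,d,0},$$
$$U(x,u)=\sum_\alpha\Big[(S_\alpha-R_\alpha)^2+\sum_{d<L}\sum_{s=1}^rJs\,(u_{\alpha,d,s}-u_{\alpha,d,s-1})^2\Big].$$
The *energy* $U$ is a nonnegative integer. Given $x$, each gadget has exactly one state of energy zero, in which the tails repeat the binary digits of $S_\alpha$.

**Exponential family.** Let $\Theta=[0,\frac12]^n$, $\theta^*=(\frac14,\dots,\frac14)$, and
$$\phi_i=\mathbf 1\{x_i=y_i\}-\frac{\lambda}{n}U,\qquad \phi_0=\frac14\sum_i\mathbf 1\{x_i=y_i'\}-(\beta+\lambda)U.\tag{2}$$
This is a bounded family of pairwise binary models with $|V|=O(n)$, degree at most $16k$, and bounded statistics $\phi_i$.

### 3.2 Mixing and convergence analysis

**Theorem 1.** *There is an absolute constant $K$ with the following property. For any $0<q_0\le q_1<1$, the constants in (2) can be chosen so that the degree is at most $K/q_0$ and, for some $c>0$:*

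*(a) The free Gibbs sampler of $p_\theta$ mixes in $O(n\log n)$ updates, uniformly over $\theta\in\Theta$.*

*(b) Let $q\in[q_0,q_1]$, let $H$ be $q$-random, and let $v$ be drawn from $p_{\theta^*}$. With probability at least $1-e^{-cn}$, all but $e^{-cn}$ of the mass of $p_{\theta^*}(\cdot\mid v)$ lies in clusters that have mass at most $e^{-cn}$ each and mutual Hamming distance greater than $cn$. Every MC that preserves this posterior and changes at most $cn$ units per step has mixing time $e^{\Omega(n)}$.*

*(c) Conversely, consider any bounded family of degree at most $\Delta$, and any fixed $q$ with $q(\Delta-1)<1$. With probability $1-o(1)$ over a $q$-random $H$, the clamped Gibbs sampler mixes in polynomial time for every $v$.*

Part (c) is a standard percolation observation. It shows that the order $1/q$ of the degree is optimal, and it covers the grid with 20% hidden units used in [1]. The order $n$ of the exponent is also optimal, since Gibbs samplers of bounded families mix in $e^{O(|V|)}$ updates.

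For the learning result, let $G$ be the set of $i$ such that $x_i$ is hidden and both of its leaves are visible. Put $\|e\|_G^2=|G|^{-1}\sum_{i\in G}e_i^2$.

**Theorem 2.** *Fix $q\in(0,1)$ and $0<\varepsilon\le1/100$. The constants in (2), and constants $c,b_*,N_0>0$, can be chosen so that Theorem 1(a) holds and the following is true with probability at least $1-e^{-cn}$ over a $q$-random $H$.*

*We have $|G|\ge q(1-q)^2n/2$. Let the data be i.i.d. from $p_{\theta^*}$, with $N_0\le N\le e^{cn}$, and let $1\le M,\ell\le e^{cn}$. Let $b_t\to0$ and $\sum_tb_t=\infty$. Then there is $T_0$, depending only on $q,\varepsilon$ and $(b_t)$, such that:*

*(a) With probability $1-o(1)$, every stationary point satisfies $\|\theta-\theta^*\|_G\le\varepsilon$.*

*(b) With an exact E step, $\mathbb E\|\theta_t-\theta^*\|_G^2\le\varepsilon^2$ for all $t\ge T_0$.*

*(c) Under APCD, for every $(a_t)$, every initialization allowed in Section 2.2, and all $T_0\le t\le e^{cn}$,*
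$$\mathbb E\big\|(\theta_t-\tfrac1{32})_+\big\|_G^2\le\varepsilon^2\qquad\text{and}\qquad\mathbb E\big[\max_\Theta l-l(\theta_t)\big]\ge cn.$$

*If $\sup_tb_t\le b_*$, then (c) holds with $T_0=0$, even for step sizes that depend on $n$.*

Thus a linear number of coordinates should be close to $1/4$, and APCD leaves them at about $1/32$ or less for exponentially long. This holds for both orders of the time-scales.

**Proof sketch.** Complete proofs are in the appendix. In the free model, a gadget can follow any change of $x$ at bounded cost, so $x$ is nearly uniform and mixing is optimal. After clamping, almost every tail contains a visible unit. The couplings increase along the tail, so this unit dictates the digit at its head. Almost all sums $S_\alpha$ are then fixed. They reveal little information about $x$, but by expansion they create barriers of linear height.

For APCD there are two phases. While the E chains have high energy, the term $-\lambda U/n$ holds $\theta_t$ at zero, so the chains never see the leaves $y_i$. Once they reach low energy, a drift argument shows that they are frozen, whatever the parameter does afterwards. They therefore freeze at completions chosen without looking at $y$, and these underestimate the agreement between $x_i$ and $y_i$. Finally, reverse hypercontractivity shows that the checks barely change the true likelihood, which gives Theorem 2(a) and (b).

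## 4 Conclusion

The convergence guarantee of APCD cannot be made subexponential by assuming optimal mixing of the model, well-specified data and random hidden units. Our examples use expanders and large constant weights. The learning bound uses the projection and the start $\theta_0=0$, and it does not cover tempered chains or the hybrid scheme of [1]. We leave open whether a comparable separation exists on planar grids.

# Appendix: Proofs of Theorems 1 and 2

Appendix A collects the tools and the basic properties of the model. Appendices B and C prove the theorems. The letter $C$ denotes constants that may depend on the constants of the model, but not on $n,N,M,\ell,t$ or the step sizes.

## A Preliminary: properties of the model

### A.1 Two functional inequalities

Let $\operatorname{Ent}f=\mathbb E f\log f-\mathbb Ef\log\mathbb Ef$, and let $\operatorname{Ent}_S$ be the same quantity conditional on the units outside $S$. A distribution satisfies *approximate tensorization* (AT) with constant $C$ if
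$$\operatorname{Ent}f\le C\sum_i\mathbb E\operatorname{Ent}_{\{i\}}f\qquad\text{for all }f\ge0.$$
We use three standard facts [15, 16].

- AT passes to products, with the largest of the constants.
- A distribution on boundedly many bits, with all atoms bounded below, satisfies AT with a bounded constant.
- Under AT, a Gibbs update contracts relative entropy by the factor $1-1/(C|V|)$.

**Lemma A.1** (Theorem 2 of [15]). *Let $\nu$ be a positive distribution on $\{0,1\}^n$ whose single-site conditional probabilities are at least $p_{\min}$. Let $\mathsf D_{ji}$ bound the change, in total variation, of the conditional law of site $i$ when site $j$ is flipped. If $\|\mathsf D\|_2<1$, then $\nu$ satisfies AT with a constant depending only on $p_{\min}$ and $\|\mathsf D\|_2$.*

For $\varrho\in[-1,1]^s$, let $\mathsf T_\varrho f(\tilde y)=\mathbb Ef(x)$, where independently $x_i=\tilde y_i$ with probability $(1+\varrho_i)/2$. Borell's reverse hypercontractivity [17] states that, under the uniform measure on $\{0,1\}^s$,
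$$\|\mathsf T_\varrho f\|_{p'}\ge\|f\|_p$$
whenever $f>0$, $p'\le p<1$, and all $\varrho_i$ equal one number in $[0,\sqrt{(1-p)/(1-p')}]$. We use it for a change of measure, in the spirit of [18].

**Lemma A.2.** *If $0<f\le1$ and all $|\varrho_i|\le1/2$, then $\mathbb E[1/\mathsf T_\varrho f]\le(\mathbb Ef)^{-2}$.*

*Proof.* We have $\mathsf T_\varrho=\mathsf T_{2\varrho}\mathsf T_{1/2}$, and $\mathsf T_{2\varrho}$ preserves the uniform measure. Jensen's inequality, followed by Borell's with $p=1/2$ and $p'=-1$, gives
$$\mathbb E[1/\mathsf T_\varrho f]\le\mathbb E[1/\mathsf T_{1/2}f]\le(\mathbb E\sqrt f)^{-2}\le(\mathbb Ef)^{-2}.\qquad\square$$

### A.2 Choice of constants

The next lemma is the usual expansion bound for Gallager's ensemble.

**Lemma A.3.** *For each $k$ and all small enough $\delta>0$, the eight partitions can be chosen so that, for every $Y\subseteq[n]$ with $|Y|\le\delta n$, at least $5|Y|$ checks contain exactly one element of $Y$.*

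*Proof.* Choose the partitions independently and uniformly. For $|Y|=s$, reveal the $8s$ positions of its elements one at a time. Each falls in a check already hit with conditional probability at most $2sk/n$. The probability that some set of size $s$ has more than $3s/2$ such repeats is at most
$$(en/s)^s\,2^{8s}\,(2sk/n)^{3s/2}\le4^{-s}$$
for $s\le\delta n$ and $\delta$ small. These bounds sum to less than one. So we may assume that every such $Y$ meets at least $6.5|Y|$ checks. At least $2\cdot6.5|Y|-8|Y|$ of them are met exactly once. $\square$

Let $q\in[q_0,q_1]$, and let $h_2$ denote binary entropy in nats. We choose the constants in the following order.

- **(C1)** Take an integer $k\ge10^4/q_0$. Put $\gamma=9\log(1+2qk)/k$, so that $9/k\le\gamma\le q/100$.
- **(C2)** Take $\delta$ as in Lemma A.3, with $h_2(\delta)+\delta\le1/k$.
- **(C3)** Put $\Lambda=JL(r+1)^2$, which bounds the energy of one gadget, and $\xi=\delta/(200\Lambda)$. Take $r$ so large that $Lq_1^{r+1}\le\xi/2$.
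- **(C4)** Put $\lambda=2k/\xi$ and $\zeta=1/(k\lambda)\le\xi$. Take $\beta\ge2$ so large that
$$2^{L(r+1)}e^{-\beta}\le\eta:=\frac1{64k},\qquad\beta\zeta n\ge2|V|,\qquad|V|e^{2-\beta}\le\frac{\xi n}2.$$

These choices are independent of $n$, because $|V|/n$ is a constant.

The *base model* $p^\circ_\theta$ is the distribution on $(x,y,y')$ obtained by deleting the gadgets and $U$. Its blocks are independent, and each is invariant under flipping its three bits. Let $A^\circ,B^\circ,l^\circ$ be its versions of $A,B,l$. A star in a subscript refers to $\theta^*$.

We work on the larger box $\Theta'=[-\frac14,\frac34]^n$. There, the coefficient of $-U$ is
$$\beta_\theta=\beta+\lambda\Big(1+\frac1n\sum_i\theta_i\Big)\ge\beta.$$
Under $p_\theta$, the pair $(x,u)$ has law proportional to $e^{-\beta_\theta U}$. The indicators $\mathbf 1\{x_i=y_i\}$ and $\mathbf 1\{x_i=y_i'\}$ are independent of $(x,u)$ and of each other, with means $\sigma(\theta_i)$ and $\sigma(1/4)$. Given $x$, the gadgets are independent, and each has partition sum in $[1,1+\eta]$. Hence
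$$0\le A-A^\circ\le n/k,\qquad p_\theta(x,y,y')\le e^{n/k}p^\circ_\theta(x,y,y'),\tag{3}$$
$$\mathbb E_\theta e^{\beta U}\le2^{|V|},\qquad p_\theta(U>\zeta n)\le e^{-n}.\tag{4}$$

### A.3 The clamped energy

The *anchor* of a tail is its visible unit of smallest index, if there is one. Let $n_H$ be the number of hidden $x_i$. Call $H$ *regular* if:

- $qn/2\le n_H\le2qn$;
- $|G|\ge q(1-q)^2n/2$;
- at most $\xi n$ checks have a tail without an anchor.

By (C3) and Hoeffding's inequality, $H$ is regular with probability $1-e^{-\Omega(n)}$. We fix a regular $H$ from now on.

Write $v=(W,Z)$, where $W$ is the visible part of the blocks and $Z$ that of the gadgets. Let $x_O$ be the visible part of $x$. Let $\mathcal Z(x_O)$ be the set of $Z$ for which $(x_O,Z)$ has a completion with $U\le\xi n$.

**Lemma A.4.** *$|\mathcal Z(x_O)|\le e^{\gamma n}$.*

*Proof.* If check $\alpha$ contains $k_\alpha$ hidden $x_i$, then $S_\alpha$ has $1+k_\alpha$ possible values. The average of $k_\alpha$ is at most $2qk$. By concavity of the logarithm, there are at most $(1+2qk)^{8n/k}$ vectors of sums.

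The sums determine the gadgets of energy zero. There are at most $\xi n$ other gadgets. Their locations and states can be chosen in at most $e^{nh_2(\xi)}2^{L(r+1)\xi n}\le e^{n/k}$ ways. $\square$

A tail edge is *live* unless it lies beyond the anchor, and *broken* if its endpoints differ. Let $U_H\le U$ be the energy with the non-live edges omitted. Flipping a hidden unit beyond an anchor leaves $U_H$ unchanged. Flipping any other hidden unit changes $U_H$ and $U$ by the same amount.

**Lemma A.5.** *Let $z^\circ,z$ be completions of the same $v$, with $U(z^\circ)\le\xi n$. Suppose that $Y=\{i:x_i\ne x_i^\circ\}$ has size at most $\delta n$. Then:*

*(a) $5|Y|\le U_H(z)+2\xi n$.*

*(b) If $U_H(z)\ge\delta n/2$, at least $2\xi n$ hidden units lower $U_H(z)$ when flipped.*

*Proof.* Call a check *good* if all its tails are anchored and its gadget has energy zero in $z^\circ$. At most $2\xi n$ checks are not good. The anchors of a good check carry the digits of $S_\alpha(x^\circ)$.

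Put $D_\alpha=S_\alpha(x)-S_\alpha(x^\circ)$. In $z$, a good check either has a broken live edge, or has $R_\alpha=S_\alpha(x^\circ)$ and contributes exactly $D_\alpha^2$ to $U_H$. In both cases it contributes at least one if $D_\alpha\ne0$. Lemma A.3 gives (a).

For (b), let $F$ be the number of hidden flips that lower $U_H$. Call a check *irregular* if it is not good or has a broken live edge in $z$. Let $I$ be the number of irregular checks.

Suppose the live edge $(s-1,s)$ of a tail is broken. Its endpoint $s-1$ is hidden, and flipping it gains $Js$. The flip loses at most $J(s-1)$ if $s\ge2$, and at most $(2k-1)^2<J$ if $s=1$. So it lowers $U_H$, and therefore $I\le F+2\xi n$.

Let $Q=\sum_\alpha D_\alpha^2$, so that $Q\ge5|Y|$ and $U_H\le Q+\Lambda I$. Each $i\in Y$ is hidden, and flipping $x_i$ lowers $Q$ by
$$d_i=2(x_i-x_i^\circ)\sum_{\alpha\ni i}D_\alpha-8\le16k.$$
Moreover,
$$\sum_{i\in Y}d_i=2Q-8|Y|\ge\tfrac25Q.$$
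Thus $d_i>0$ for at least $Q/(40k)$ elements of $Y$. At most $kI$ of them lie in an irregular check, and flipping any other one lowers $U_H$ by $d_i$. Hence $Q\le40k(F+kI)$. Since $\Lambda\ge4k^2$, we obtain
$$U_H\le21\Lambda(F+2\xi n).$$
If $U_H\ge\delta n/2=100\Lambda\xi n$, this gives $F\ge2\xi n$. $\square$

**Lemma A.6.** *Start the clamped Gibbs sampler at $z^\circ$ with $U(z^\circ)\le\xi n$. Before each update, let the parameter be chosen in $\Theta$ as an arbitrary function of the past. With probability at least $1-(s+1)e^{-\delta n/2}$, the vector $x$ stays within distance $\delta n/4$ of $x^\circ$ during the first $s$ updates.*

*Proof.* Let $\kappa$ be the first time that $U_H\ge\delta n$. An update changes $|Y|$ by at most one. So Lemma A.5(a) gives, by induction, $|Y|\le\delta n/4$ before $\kappa$.

A flip changes the base part of the log-weight by at most one. If it raises $U_H$ by $j\ge1$, it is accepted with probability at most $e^{1-\beta j}$. Given that this unit is selected, the expected relative change of $e^{U_H}$ is then at most $e^{1-\beta j}e^j\le e^{2-\beta}$. If the flip lowers $U_H$, it is accepted with probability at least $1/2$, and the expected relative change is at most $-1/4$.

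Consider a time before $\kappa$. If $U_H\ge\delta n/2$, Lemma A.5(b) and (C4) bound the expected relative change of $e^{U_H}$ by
$$\frac1{|H|}\Big(|V|e^{2-\beta}-\frac{\xi n}2\Big)\le0.$$
If $U_H<\delta n/2$, the expected increase of $e^{U_H}$ is at most $e^{\delta n/2}$. Therefore $\mathbb Ee^{U_H(z_{s\wedge\kappa})}\le(s+1)e^{\delta n/2}$. Markov's inequality completes the proof. $\square$

## B Proof of Theorem 1

The argument works for every $k$ allowed in (C1). Taking $k=\lceil10^4/q_0\rceil$ gives the degree bound.

**Step 1.** *The free chain.*

Let $\nu$ be the marginal of $x$ under $p_\theta$. It is proportional to the product of the gadget partition sums. Its conditional log-odds therefore lie in $[-8\eta,8\eta]$, and each depends on at most $8k$ other sites. Its influence matrix has row and column sums at most $32k\eta=1/2$. By Lemma A.1, $\nu$ satisfies AT with an absolute constant.

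Decompose
$$\operatorname{Ent}f=\operatorname{Ent}\big(\mathbb E[f\mid x]\big)+\mathbb E\operatorname{Ent}_{V\setminus x}f.$$
Given $x$, the leaves and gadgets are independent and of bounded size. So the second term is at most $C\sum_{j\in V}\mathbb E\operatorname{Ent}_{\{j\}}f$.

For the first term, apply AT for $\nu$. Let $V_i$ consist of $x_i$, its leaves and its eight gadgets. Condition on $x_{-i}$. The remaining units outside $V_i$ are then independent of those in $V_i$. We can obtain $\mathbb E[f\mid x]$ by first averaging over these outside units and then taking the conditional expectation given $x_i$. Entropy is convex and decreases under conditional expectation, so
$$\mathbb E_\nu\operatorname{Ent}^\nu_{\{x_i\}}\big(\mathbb E[f\mid x]\big)\le\mathbb E\operatorname{Ent}_{V_i}f\le C\sum_{j\in V_i}\mathbb E\operatorname{Ent}_{\{j\}}f.$$
Each unit lies in at most $k$ of the sets $V_i$. Hence $p_\theta$ satisfies AT with a constant independent of $n$ and $\theta$.

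Every atom of $p_\theta$ is at least $e^{-Cn}$. So from any initial state, the law $\mu_w$ after $w$ cycles satisfies
$$\mathrm{KL}(\mu_w\,\|\,p_\theta)\le Cn\,e^{-w/C}.\tag{5}$$
Pinsker's inequality gives (a).

**Step 2.** *The clamped chain.*

Let $\Omega_v$ be the set of completions with $U\le\xi n$. By (4), its posterior mass is at least $1-e^{-n/2}$, except with probability $e^{-n/2}$.

By Lemma A.5(a), the $x$-parts of two elements of $\Omega_v$ are at distance at most $\xi n$ or more than $\delta n$. Since $2\xi<\delta$, the first alternative is an equivalence relation. Its classes are the clusters.

Summing over $W$ and $Z\in\mathcal Z(x_O)$, Lemma A.4 and (4) show that
$$p_*(W,Z)\ge e^{-2\gamma n}p_*^\circ(W)$$
except with probability $e^{-\gamma n}+e^{-n}$. A cluster contains at most $e^{nh_2(\xi)}\le e^{n/k}$ values of $x$. Under $p_*^\circ(\cdot\mid W)$, each has probability at most $(3/4)^{n_H}$. By (3), the posterior mass of the cluster is at most
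$$e^{2\gamma n+2n/k}(3/4)^{qn/2}\le e^{-qn/10}.$$

Now take a chain that preserves the posterior and changes at most $\delta n$ units per step. It can leave a cluster only by leaving $\Omega_v$. From equilibrium, it is outside $\Omega_v$ at some time up to $s$ with probability at most $(s+1)e^{-n/2}$. So with high probability it stays in its initial cluster for $e^{n/4}$ steps. This proves (b).

**Step 3.** *The converse.*

If $q(\Delta-1)<1$, the exploration of a hidden component is dominated, after its root, by a subcritical branching process with bounded offspring. With probability $1-o(1)$, all components therefore have size $O(\log|V|)$. On a component of size $s$, the Gibbs sampler has conductance, and hence spectral gap, at least $e^{-Cs}$. The posterior is a product over components, so its gap is at least inverse polynomial. Its atoms are at least $e^{-C|V|}$, which gives (c). $\square$

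## C Proof of Theorem 2

Take $q_0=q_1=q$. Put $\rho=\tanh(1/8)$, $\tau(s)=\tanh(s/2)$, and
$$\psi(s)=\frac{\rho^2(1-\tau(s)^2)(\rho-\tau(s))}{2(1-\rho^2\tau(s)^2)}.$$
There is an absolute constant $c_0\in(0,1/5]$ such that
$$(\tfrac14-s)\psi(s)\ge c_0(\tfrac14-s)^2\qquad\text{on }[0,\tfrac12].\tag{6}$$
Let $\omega=2\sqrt\gamma/(q(1-q)^2)$, so that $\sqrt\gamma\,n\le\omega|G|$. Since $\omega\to0$ as $k\to\infty$, we may choose $k$ with $120\,\omega\le c_0\varepsilon^2$. Set $N_0=1+\gamma^{-1}\log(2/\gamma)$ and take $c\le\delta/10$. We write $\operatorname{avg}$ for the average over $i\in G$.

**Step 1.** *The checks barely change the likelihood.*

We show that, with probability $1-o(1)$, for all $\theta\in\Theta$,
$$\operatorname{avg}|\partial_iB(\theta)-\sigma(\theta_i)-\psi(\theta_i)|\le25\omega,\qquad\operatorname{avg}|\partial_il(\theta)-\psi(\theta_i)|\le25\omega.\tag{7}$$

Define
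$$f_Z(x)=e^{-n/k}\sum_{u\text{ extending }Z}e^{-\beta_*U(x,u)}\in(0,1],\qquad g_\theta(v)=\mathbb E^\circ_\theta[f_Z(x)\mid W].$$
Let $\bar f(x_O,Z)$ be the uniform average of $f_Z$ over the hidden part of $x$. Call $v$ *typical* if it has a completion with $U\le\zeta n$ and $\bar f\ge e^{-3\gamma n}$. This depends only on $(x_O,Z)$.

We have $p_*(x_O,Z)\le2^{-(n-n_H)}e^{n/k}\bar f$. By Lemma A.4 and (4), a data point is atypical with probability at most $e^{-n}+e^{-\gamma n}$. So all $N$ points are typical with probability $1-o(1)$.

Fix $\theta\in\Theta'$ and a typical pair $(x_O,Z)$, and draw $W$ from $p_*^\circ(\cdot\mid x_O)$. Condition further on the visible leaves of the visible $x_i$, and on $y_i\oplus y_i'$ for $i\in G$. For each hidden $x_i$, let $\tilde y_i$ be one of its visible leaves, or a dummy fair bit if it has none. By flip symmetry, the $\tilde y_i$ are independent fair bits.

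Under $p_\theta^\circ(\cdot\mid W)$, the hidden $x_i$ are independent. The log-odds of $x_i=\tilde y_i$ does not depend on $\tilde y$ and has absolute value at most $|\theta_i|+1/4\le1$. Thus $g_\theta=\mathsf T_\varrho f_Z(\tilde y)$ with $|\varrho_i|\le\tanh(1/2)<1/2$. By Lemma A.2, the mean of $1/g_\theta$ is at most $e^{6\gamma n}$.

By (3), we have $p_*(W,Z)\le e^{n/k}p_*^\circ(W)$. Summing over $Z$ with Lemma A.4 gives
$$\mathbb E_*\big[\mathbf 1\{v\text{ typical}\}/g_\theta(v)\big]\le e^{8\gamma n}.$$
So the probability that all points are typical and $N^{-1}\sum_j\log g_\theta(v^j)<-9\gamma n$ is at most $e^{-\gamma nN}$.

Take a union bound over a $\gamma$-net of $\Theta'$ in the supremum norm, with at most $(2/\gamma)^n$ points. Each partial derivative of $\log g_\theta$ is a difference of two probabilities, and so lies in $[-1,1]$. Hence, with probability $1-o(1)$,
$$-10\gamma n\le\frac1N\sum_j\log g_\theta(v^j)\le0\qquad\text{for all }\theta\in\Theta'.\tag{8}$$

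If the coefficient of $-U$ were $\beta_*$, the clamped log-partition function of $v$ would exceed that of the base model by exactly $n/k+\log g_\theta(v)$. We now account for the change from $\beta_*$ to $\beta_\theta$.

For any coefficient $\beta'\ge\beta$, the clamped log-partition function equals the mean log-weight plus the entropy. It is also at least the log-weight of a completion with $U\le\zeta n$. The base part of the log-weight has range at most $n$, and the entropy is at most $|V|$. So the posterior mean of $U$ is at most $\zeta n+2|V|/\beta\le2\zeta n$. This mean is minus the derivative of the clamped log-partition function in $\beta'$. Since $|\beta_\theta-\beta_*|\le\lambda/2$, the change is at most $\lambda\zeta n=n/k$. With (8) and (3), we get
$$|B-B^\circ|\le10\gamma n,\qquad|A-A^\circ|\le\gamma n\qquad\text{on }\Theta'.$$

Let $\theta\in\Theta$ and $e=\nabla B(\theta)-\nabla B^\circ(\theta)$. The function $B$ is convex, and $B^\circ$ is separable with second derivatives at most $1/4$. Evaluating both at $\theta+\sqrt\gamma\operatorname{sign}(e)\in\Theta'$ gives
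$$\sqrt\gamma\,\|e\|_1\le20\gamma n+\gamma n/8.$$
So $\|e\|_1\le21\sqrt\gamma\,n$. In the same way, $\|\nabla A-\nabla A^\circ\|_1\le3\sqrt\gamma\,n$.

It remains to compute in the base model, where $\partial_iA^\circ=\sigma(\theta_i)$. For $i\in G$, the two leaves agree with probability $(1+\rho\tau(\theta_i))/2$. Let $\hat c_i$ be the empirical mean of $(-1)^{y_i+y_i'}$. Then
$$\partial_il^\circ(\theta)=\frac{\rho(1-\tau(\theta_i)^2)(\hat c_i-\rho\tau(\theta_i))}{2(1-\rho^2\tau(\theta_i)^2)},$$
which is within $|\hat c_i-\rho^2|/2$ of $\psi(\theta_i)$. Under $p_*$, the signs $(-1)^{y_i+y_i'}$ are independent with mean $\rho^2$. Hoeffding's inequality and a union bound over sign vectors give $\sum_{i\in G}|\hat c_i-\rho^2|\le2\sqrt\gamma\,n$, except with probability $2^ne^{-2\gamma nN}$. This proves (7).

At a stationary point, $(\frac14-\theta_i)\partial_il\le0$ for every $i$. Then (6) and (7) give $c_0\|\theta-\theta^*\|_G^2\le25\omega/4$, which proves (a).

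For later use, move the coordinates in $G$ linearly to $1/4$ and integrate (6) and (7) along the segment. This gives, for all $\theta\in\Theta$,
$$\max_\Theta l-l(\theta)\ge|G|\Big(\frac{c_0}2\|\theta-\theta^*\|_G^2-\frac{25\omega}4\Big).\tag{9}$$

**Step 2.** *The E chains freeze before they see the leaves $y_i$.*

Put $\bar m=(1+\rho^2)/2$, and note that $\bar m<\sigma(1/32)$. Let $t_{\max}=\lfloor e^{cn}\rfloor$. We show that under APCD, with probability $1-o(1)$,
$$\operatorname{avg}(\hat\mu_{t,i}-\bar m)_+\le3\omega\qquad\text{for all }t\le t_{\max}.\tag{10}$$

*The waiting phase.* Run an auxiliary process with the same initial states and random numbers, but with the parameter held at $0$. Let $T$ be the first $t\ge0$ at which its E chains have average energy at most $\xi n/k$, with $T=\infty$ allowed. Its M chains are stationary. By (4), with probability $1-o(1)$ they all have $U\le\zeta n$ at every iteration up to $t_{\max}$.

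On this event, the auxiliary statistics satisfy, for $t<T$ and $t\le t_{\max}$,
$$\Phi^E_{t,i}\le1-\lambda\xi/k=-1,\qquad\Phi^M_{t,i}\ge-\lambda\zeta=-1/k.$$
The vector $\hat\mu_t$ is a convex combination of $\Phi^E_0,\dots,\Phi^E_t$. By induction, the projection in (1) gives $\theta_t=0$ for all such $t$. So the true and auxiliary chains agree up to and including time $T'=\min(T,t_{\max})$.

*The completions at time $T'$.* For $i\in G$, let $P_i$ be the fraction of auxiliary E chains whose $x_i$ at time $T'$ equals the observed $y_i$ of their data point. We claim that, with probability $1-o(1)$,
$$\sum_{i\in G}(P_i-\bar m)_+\le2\sqrt\gamma\,n.\tag{11}$$

Fix the random numbers of the algorithm. The visible $y_i$ are idle. So $T'$ and the $x$-parts of the auxiliary E chains do not depend on their values.

By (4), we may restrict to data with $Z^j\in\mathcal Z(x_O^j)$ for all $j$. By (3), the probability of such a data set is at most $e^{nN/k}\prod_jp_*^\circ(W^j)$. Given the $x_O^j$, there are at most $e^{\gamma nN}$ choices of $(Z^j)_j$. Fix one choice, and let the $W^j$ have law $p^\circ_*$.

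Given the rest of the $W^j$, the bits $y_i^j$ with $i\in G$ are independent, and each takes either value with probability at most $\bar m$. For $S\subseteq G$, the quantity $N\sum_{i\in S}P_i$ is thus a sum of $N|S|$ independent variables in $[0,1]$ with means at most $\bar m$. By Hoeffding's inequality,
$$\sum_{i\in S}(P_i-\bar m)>2\sqrt\gamma\,n$$
has probability at most $e^{-8\gamma nN}$. Summing over $S$ and $(Z^j)_j$, the restricted failure probability of (11) is at most
$$e^{nN/k}\,e^{\gamma nN}\,2^n\,e^{-8\gamma nN}=o(1),$$
because $\gamma N\ge1$. This proves the claim.

*The frozen phase.* Consider the first iteration at which the true E chains have average energy at most $\xi n/k$. It is a stopping time, and on the event above it equals $T$ whenever $T\le t_{\max}$. At this time, all but a fraction $1/k$ of the chains have $U\le\xi n$. Apply Lemma A.6 to each of them. Except with probability
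$$NM(\ell|V|t_{\max}+1)e^{-\delta n/2}=o(1),$$
their $x$-parts move by at most $\delta n/4$ up to iteration $t_{\max}$.

Since $\phi_i\le\mathbf 1\{x_i=y_i\}$, it follows from (11) that, for $T\le t\le t_{\max}$,
$$\sum_{i\in G}(\Phi^E_{t,i}-\bar m)_+\le2\sqrt\gamma\,n+\frac nk+\frac{\delta n}4\le3\sqrt\gamma\,n.$$
For $t<T$, the left side is zero. Convexity now gives (10).

**Step 3.** *The M chains track the model.*

We use a look-back argument as in [19]. By (5), there is a constant $w$ such that $w$ cycles at any fixed $\theta\in\Theta$ bring the relative entropy below $\gamma n$. Let $\bar b_t=\max_{t-w\le s\le t}b_s$, and let $\chi:[0,\frac12]\to[-1,1]$ be $1$-Lipschitz. We claim that, with either kind of E step and for $t\ge w$,
$$\Big|\mathbb E\operatorname{avg}\chi(\theta_{t,i})\big(\Phi^M_{t+1,i}-\sigma(\theta_{t,i})\big)\Big|\le2\omega+C\bar b_t.\tag{12}$$

It suffices to treat one M chain. Put $\theta'=\theta_{t-w}$. The last $w$ cycles before time $t+1$ use parameters within $C\bar b_t$ of $\theta'$ in the supremum norm. At the start of these cycles, launch a copy of the chain with the fixed parameter $\theta'$, using the same sites and uniform random numbers.

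If the two copies differ at $D$ sites, an update creates a new difference with probability at most $16kD/|V|+C\bar b_t$. After $w|V|$ updates, the expected number of differences is therefore at most $C\bar b_tn$. Also, $\|\phi(z)-\phi(z')\|_1$ is at most $C$ times the Hamming distance. At a cost of $C\bar b_t$ in (12), we may thus replace the chain by its copy and $\theta_t$ by $\theta'$.

Condition on the history at the launch, which determines $\theta'$. The final law $\mu$ of the copy has $\mathrm{KL}(\mu\|p_{\theta'})\le\gamma n$. The indicators $\mathbf 1\{x_i=y_i\}$ are independent under $p_{\theta'}$. Superadditivity of relative entropy, Pinsker's inequality and Cauchy–Schwarz give
$$\sum_i|\mu(x_i=y_i)-\sigma(\theta_i')|\le\sqrt\gamma\,n.$$
The entropy inequality and (4) give $\beta\,\mathbb E_\mu U\le\gamma n+|V|\log2\le2|V|$. So $\lambda\mathbb E_\mu U\le\lambda\zeta n=n/k$. Hence
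$$\sum_i|\mathbb E_\mu\phi_i-\sigma(\theta_i')|\le2\sqrt\gamma\,n,$$
which proves (12).

**Step 4.** *The parameter recursion.*

Take $\chi(s)=s-\frac14$ for the exact E step, and $\chi(s)=(s-\frac1{32})_+$ for APCD. Let $\mathcal E_t=\mathbb E\operatorname{avg}\chi(\theta_{t,i})^2\le1$. In both cases, projection onto $[0,\frac12]$ does not increase $\chi^2$, and $(\chi^2)'=2\chi$ is $2$-Lipschitz. Therefore
$$\mathcal E_{t+1}\le\mathcal E_t+2b_t\,\mathbb E\operatorname{avg}\chi(\theta_{t,i})(\hat\mu_{t+1,i}-\Phi^M_{t+1,i})+Cb_t^2.$$

For the exact E step, (6) gives, for all real $m$ and $s\in[0,\frac12]$,
$$\chi(s)(m-\sigma(s))\le|m-\sigma(s)-\psi(s)|-c_0\chi(s)^2.$$
For APCD, the bounds $\sigma'\ge1/5$ on $[0,\frac12]$ and $\bar m<\sigma(1/32)$ give
$$\chi(s)(m-\sigma(s))\le(m-\bar m)_+-c_0\chi(s)^2.$$

Combine these with (12), and with (7) or (10) respectively. All terms are bounded, so the exceptional events contribute $o(1)$. For large $n$ we obtain
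$$\mathcal E_{t+1}\le(1-2c_0b_t)\mathcal E_t+b_t(60\omega+C\bar b_t).$$
This holds for all $t\ge w$ with the exact E step, and for $w\le t<t_{\max}$ under APCD.

Choose $b_*\le1$ with $Cb_*\le c_0\varepsilon^2/2$. Whenever $\bar b_t\le b_*$,
$$\mathcal E_{t+1}-\frac{\varepsilon^2}2\le(1-2c_0b_t)\Big(\mathcal E_t-\frac{\varepsilon^2}2\Big).$$
Since $b_t\to0$ and $\sum_tb_t=\infty$, we get $\mathcal E_t\le\varepsilon^2$ from a time $T_0$ that depends only on $q,\varepsilon$ and $(b_t)$. This proves (b) and the first bound in (c).

Suppose next that $\sup_tb_t\le b_*$. After decreasing $b_*$, no coordinate can exceed $1/32$ during the first $w$ iterations. Then $\mathcal E_t=0$ for $t\le w$ under APCD, and the recursion gives $\mathcal E_t\le\varepsilon^2$ for all $t\le t_{\max}$.

Finally, the triangle inequality gives
$$\big(\mathbb E\|\theta_t-\theta^*\|_G^2\big)^{1/2}\ge\frac7{32}-\varepsilon\ge\frac15.$$
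By (9),
$$\mathbb E\big[\max_\Theta l-l(\theta_t)\big]\ge|G|\Big(\frac{c_0}{50}-\frac{25\omega}4-o(1)\Big)\ge cn,$$
after decreasing $c$ if necessary. This completes the proof of Theorem 2. $\square$
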